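# When Generalized Score Functions Reject a Redundant Parent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-based causal discovery needs a score that turns down unnecessary edges. The generalized marginal likelihood of Huang, Zhang, Lin, Schölkopf, and Glymour was designed to do so for nonlinear mechanisms. We determine when it does, for the Gaussian kernel with arbitrary fixed widths. Let $Z$ and $Y$ be jointly Gaussian and correlated, and let $X=f(Z)+E$ with independent Gaussian noise. We show that the score rejects the redundant edge $Y\to X$ with probability tending to one if and only if $f$ is affine and its slope does not exceed an explicit threshold. Every nonlinear mechanism therefore violates local consistency, however weak the correlation. For linear-Gaussian models with any number of parents, we obtain the sharp threshold and the exact growth exponent of the spurious gain. The cause is that a redundant correlated variable makes rough functions exponentially cheaper to approximate in the kernel space. A smooth but non-analytic parent kernel removes the effect for all linear-Gaussian models and for a class of nonlinear ones.

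## 1 INTRODUCTION

When experiments are unavailable, causal structure has to be inferred from the distribution of observed variables [12]. Constraint-based methods do this by testing conditional independence. Score-based methods compare graphs by a numerical criterion. The guarantee for greedy equivalence search (GES) rests on *local consistency*: in large samples, adding an edge should raise the score exactly when the corresponding conditional independence is false [4, 11].

Parametric scores can lose this property under misspecification. Huang et al. [6] therefore proposed generalized scores, which regress kernel features of a variable on its parents in a reproducing kernel Hilbert space (RKHS). Their analysis fixes the kernel widths, and their experiments use the Gaussian kernel. They argue for local consistency of the marginal likelihood by a Laplace approximation in the noise level. The characterization of conditional independence behind the score assumes that the regression functions belong to the RKHS. The argument does not address what happens when they do not.

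Later work bears on this point without settling it. Wang et al. [15] found a spurious edge in a simulated nonlinear chain and attributed it to the choice of width. Gaussian kernels of fixed width are known to learn rough functions slowly [14], but this does not say which of two slowly converging models scores higher. Sutherland [13] proved that no conditional independence test is pointwise consistent over all distributions with densities, using distributions constructed from the test. On the positive side, Aragam [1] obtained a consistent nonparametric GES from priors on conditional densities. Jiang and Tokdar [7] proved consistent variable selection for Gaussian process regression with a random width and *independent* Gaussian covariates. In causal discovery, candidate parents are usually dependent.

We ask for which mechanisms the generalized marginal likelihood rejects a redundant variable that is correlated with a true parent. There are three contributions.

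- For correlated Gaussian $(Z,Y)$ and additive Gaussian noise, we classify all measurable mechanisms. Local consistency fails for every nonlinear one, with every choice of fixed widths.
- For linear-Gaussian models we locate a sharp threshold in the regression coefficients and compute the exponent of the score gain above it. GES can then return the complete graph, even on standardized data.
- We give a fixed parent kernel that restores the correct decision for all linear-Gaussian models and for a class of analytic mechanisms.

## 2 BACKGROUND AND MOTIVATION

The examples that motivate generalized scores are ones in which the linear-Gaussian BIC makes a mistake. In the following two cases the roles are reversed.

In *Case* 1, $Y=E_1$, $Z=0.8Y+E_2$, and $X=\sin Z+E_3$, with independent Gaussian noises. Given $(X,Z)$, the variable $Y$ is a linear function of $Z$ plus independent Gaussian noise. The sample partial correlation of $X$ and $Y$ given $Z$ thus has its usual null distribution, and BIC rejects $Y\to X$ with probability tending to one. The generalized score accepts this edge with probability tending to one along infinitely many long ranges of sample sizes.

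In *Case* 2, $Z_1$ and $Z_2$ are jointly standard normal with correlation $0.8$, and

$$X=1.2(Z_1-Z_2)+E_1,\qquad Y=1.2(Z_1-Z_2)+E_2,$$

with independent $E_1,E_2\sim\mathcal N(0,0.424)$. All four variables have unit variance, and the linear-Gaussian model is correct. For any common width $h\ge1$, GES with the generalized score converges to the complete graph. This includes $h\approx1.9$, which is twice the population median distance for each variable.

In both cases $Y$ carries no information about $X$ beyond its parents. It is selected because it helps the kernel approximate a function of those parents.

## 3 CHARACTERIZATION OF THE LOCAL SCORE CHANGE

Each variable is real and has the kernel $\exp\{-(u-u')^2/(2h^2)\}$, with its own fixed width $h$. A parent set $W$ has the product kernel, with RKHS $\mathcal H_W$. From $n$ i.i.d. observations we form the kernel matrix $K_W$ and $\tilde K_W=HK_WH$, where $H=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. The score in [6, Eq. 9] is $S_M(X,W)=\max_t S(X,W;t)$, where

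$$S(X,W;t)=-\tfrac12\operatorname{tr}\{\tilde K_X(\tilde K_W+tI)^{-1}\tilde K_X\}-\tfrac n2\log|\tilde K_W+tI|-\tfrac{n^2}2\log2\pi .$$

We maximize the noise variance $t$ over an arbitrary fixed interval $[t_0,t_1]\subset(0,\infty)$. A lower bound is needed because, for nonsingular $K_W$, centering makes the expression diverge as $t\downarrow0$.

For current parents $Z$ and a candidate $Y$, put

$$\Delta_n=\tfrac2n\,[S_M(X,ZY)-S_M(X,Z)].$$

Define $\Delta_n(t)$ in the same way for fixed $t$. Then $\min_t\Delta_n(t)\le\Delta_n\le\max_t\Delta_n(t)$. The edge $Y\to X$ is *accepted* if $\Delta_n>0$ and *rejected* if $\Delta_n<0$.

**Definition 1 (Local Consistency [4]).** *The score is locally consistent if, with probability tending to one, each edge $Y\to X$ is rejected when $X\perp\!\!\!\perp Y\mid Z$ and accepted otherwise.*

The quadratic part of the score is a ridge regression with an intercept:

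$$Q_W(v):=v^{\mathrm T}H(\tilde K_W+tI)^{-1}Hv=\min_{a\in\mathbb R,\;g\in\mathcal H_W}\Big\{\frac1t\sum_i(v_i-a-g(w_i))^2+\|g\|_{\mathcal H_W}^2\Big\}.\tag{1}$$

We identify a function with its vector of sample values. Let

$$\psi_{x,x'}=\frac{k_X(x,\cdot)-k_X(x',\cdot)}{\sqrt2},\qquad m_{x,x'}(w)=\mathbb E[\psi_{x,x'}(X)\mid W=w].$$

Both are bounded by one. Write $\operatorname{Av}$ for the average over the $n^2$ pairs $(x,x')=(x_l,x_{l'})$, and $X',X''$ for independent copies of $X$.

Let $(\lambda_j,e_j)$ be the eigenpairs of the kernel integral operator on $L^2(P_W)$. All parent kernels in this paper have positive spectral densities, so every $\lambda_j>0$ and the $e_j$ form an orthonormal basis. Define

$$B_W(t)=\operatorname{Av}Q_W(m_{x,x'}),\qquad \gamma_W(n)=\sum_j\log(1+n\lambda_j),\qquad N_W(n)=\sum_j\frac{n\lambda_j}{1+n\lambda_j}.$$

These are the approximation cost, the complexity penalty, and the effective dimension [3]. The split into an RKHS cost and a log-determinant is familiar from regret bounds for Gaussian processes [10]. We need a two-sided version for the data-dependent responses of $S_M$.

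**Lemma 1.** *(a) If $X\perp\!\!\!\perp Y\mid Z$, then uniformly in $t$,*

$$\Delta_n(t)=B_Z(t)-B_{ZY}(t)-[\gamma_{ZY}(n)-\gamma_Z(n)]+O_P(1)\Big[\log n+N_Z(n)+N_{ZY}(n)+\sqrt{B_Z(t)+B_{ZY}(t)}\Big].$$

*(b) Otherwise there is $\epsilon>0$ with $P(\Delta_n\ge\epsilon n)\to1$.*

*(c) For every $W$,*

$$\mathbb E B_W(t_0)\le C+C\,\mathbb E\sum_j\frac{\langle m_{X',X''},e_j\rangle^2}{\lambda_j+1/n}.$$

See Appendix A1. True dependence is always detected. A redundant edge is decided by whether the saving in approximation cost exceeds the extra penalty.

## 4 LOCAL CONSISTENCY OF THE MARGINAL LIKELIHOOD

From now on the parents are nondegenerate Gaussian. We center them and divide each by its width, so that $W\sim\mathcal N(0,\Sigma)$ and the kernel is $e^{-|w-w'|^2/2}$.

### 4.1 Smoothness Gained from a Redundant Variable

For $0<\theta\le1$, let

$$\|g\|_{W,\theta}^2=\sum_j\lambda_j^{\theta-1}|\langle g,e_j\rangle|^2 .$$

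These norms run from $L^2$ at $\theta=1$ to the RKHS at $\theta=0$. Define the commuting matrices

$$c=(I+4\Sigma)^{1/2},\qquad r=(c-I)(c+I)^{-1},\qquad L^{\pm}_\theta(\Sigma)=c\,(I\pm r^\theta)(I\mp r^\theta)^{-1}.$$

For a real vector $b$ and complex $\xi$, put $\phi_\xi(w)=\exp\{-(\xi-b^{\mathrm T}w)^2/2\}$ and

$$U_\theta=1+\tfrac12b^{\mathrm T}(L_\theta^+-I)b,\qquad V_\theta=1+\tfrac12b^{\mathrm T}(L_\theta^--I)b .$$

**Lemma 2.** *If $V_\theta>0$, then*

$$\langle\phi_\xi,\phi_{\xi'}\rangle_{W,\theta}=\frac{C_\theta}{\sqrt{U_\theta V_\theta}}\exp\Big\{-\frac{(\xi+\bar\xi')^2}{4U_\theta}-\frac{(\xi-\bar\xi')^2}{4V_\theta}\Big\},$$

*where $C_\theta=\|1\|_{W,\theta}^2=\det[(I-r)^{\theta-1}(I-r^2)^{1/2}(I-r^{2\theta})^{-1/2}]$.*

A function of $Z$ is also a function of $(Z,Y)$. For $\phi_\xi$ this amounts to appending a zero to $b$. The next lemma compares the two views.

**Lemma 3.** *(a) If $\operatorname{Cov}(b^{\mathrm T}Z,Y)\ne0$, then $V_\theta^{ZY}>V_\theta^{Z}$ for $0<\theta<1$.*

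*(b) Let $Z$ be scalar with $\operatorname{Cov}(Z,Y)\neq0$, and let $r$ and $e_j$ be those of $Z$. There is $\eta\in(0,1)$ such that*

$$\|e_j\|^2_{ZY,1/2}\le C\,r^{-(1-\eta)j/2},\qquad\text{whereas}\qquad\|e_j\|_{Z,1/2}^2=(1-r)^{-1/2}\,r^{-j/2}.$$

Thus any nonzero correlation makes the high-order eigenfunctions of $Z$ exponentially cheaper. The proofs are in Appendices A2 and A3.

### 4.2 Linear Mechanisms

**Theorem 1.** *Let $Z\in\mathbb R^d$ have widths $h_1,\dots,h_d$. In the original units, let $X=\beta_0+\beta^{\mathrm T}Z+E$, with $E\sim\mathcal N(0,s^2)$, $s>0$, independent of $(Z,Y)$. Put*

$$b_i=\frac{\beta_ih_i}{\sqrt{h_X^2+s^2}},\qquad\kappa=|b|^2 .$$

1. *If $\kappa\le2$, the edge $Y\to X$ is rejected with probability tending to one.*
2. *If $\kappa>2$ and $\operatorname{Cov}(X,Y)\ne0$, it is accepted with probability tending to one. Moreover $\Delta_n=n^{\theta^*+o_P(1)}$, where $\theta^*\in(0,1)$ is the unique root of $V^Z_\theta=0$.*

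Neither the threshold nor the exponent depends on the strength of the correlation with $Y$. For a single parent,

$$\theta^*=\frac{\operatorname{artanh}\{(1-2/\kappa)/c\}}{\operatorname{artanh}(1/c)},\qquad c=\sqrt{1+4\operatorname{Var}(Z)/h_Z^2},$$

with the variance in the original units. The proof is in Appendix A4.

### 4.3 Nonlinear Mechanisms

We say that the score *fails recurrently* if there are $\delta>0$ and $n_l\to\infty$ such that, for every $\epsilon>0$,

$$P(\Delta_n\ge n^{1-\epsilon})\to1\quad\text{as }n\to\infty\text{ within }\bigcup_l\,[n_l,\;n_l^{1+\delta}].$$

The redundant edge then gains almost as much as a true edge. Subtracting a further penalty of order $n^{1-\epsilon}$ from $\Delta_n$ would not remove it.

**Theorem 2.** *Let $(Z,Y)$ be bivariate Gaussian with correlation in $(-1,1)\setminus\{0\}$, and let $X\perp\!\!\!\perp Y\mid Z$.*

1. *Whatever the conditional law of $X$, the score fails recurrently unless, for $P_X\otimes P_X$-almost every $(x,x')$, the function $m_{x,x'}$ agrees almost everywhere with an entire function of order at most two.*
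2. *Let $X=f(Z)+E$, with $f$ measurable and $E\sim\mathcal N(0,s^2)$, $s>0$, independent of $(Z,Y)$. The score fails recurrently unless $f$ is almost everywhere affine.*

Part 1 already rules out a binary $X$ with a logistic dependence on $Z$, because the logistic function has poles. The proof is in Appendix A5. Combining the two theorems gives the classification.

**Corollary 1.** *In Theorem 2(2), the redundant edge is rejected with probability tending to one if and only if*

$$f(z)=\beta_0+\beta z\ \text{ almost everywhere}\qquad\text{and}\qquad\beta^2h_Z^2\le2(h_X^2+s^2).$$

Suppose each width is the same multiple of its variable's population median distance. Then the slope condition holds for every affine $f$, since $h_X/h_Z=\operatorname{sd}(X)/\operatorname{sd}(Z)\ge|\beta|$. The decision is then consistent exactly for the affine mechanisms.

### 4.4 Replacing the Parent Kernel

Keep the Gaussian kernel for the response, and give each parent the kernel

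$$k_\star(u,u')=\frac14\int_{\mathbb R}e^{i\omega(u-u')}e^{-\sqrt{|\omega|}}\,d\omega .$$

It is infinitely differentiable but not analytic.

**Proposition 1.** *Let $(Z,Y)$ be nondegenerate Gaussian with $Z\in\mathbb R^d$, and let $X=f(Z)+E$ with independent Gaussian noise. Suppose $f$ extends holomorphically, with bounded gradient, to a strip $\{|\operatorname{Im}z|<a\}$. With parent kernel $k_\star$, the edge $Y\to X$ is rejected with probability tending to one.*

This covers affine functions of any slope, $\sin$, $\cos$, $\tanh$, and their sums and compositions. The proof is in Appendix A6.

## 5 CAUSAL SEARCH PROCEDURE

As in [6], GES inserts and then deletes edges according to local score changes.

**Proposition 2.** *(a) In Case 2, with a common width $h\ge1$, GES returns the complete graph with probability tending to one.*

*(b) In Theorem 2(2), let $f$ not be almost everywhere affine. Along the ranges of recurrent failure, with probability tending to one, $\{Z,Y\}$ is the best-scoring parent set of $X$, and the class of $Y\to Z\to X$ admits an improving insertion.*

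*(c) With parent kernel $k_\star$, GES is consistent for every nondegenerate Gaussian distribution that is Markov and faithful to a DAG.*

See Appendix A7. By (b), maximizing the score under the correct causal order is inconsistent, and so is any search that stops only when no insertion improves the score. Two-phase GES without background knowledge may still remove the edge in this three-variable model by scoring it in the reverse direction, where the mechanism is linear. In Case 2 both directions are accepted.

## 6 CONCLUSION

With Gaussian kernels of fixed width, the generalized marginal likelihood can reward a redundant variable for improving the approximation of the true mechanism. For a Gaussian parent, a correlated Gaussian candidate, and additive Gaussian noise, local consistency survives only for affine mechanisms up to a sharp slope threshold. Hence Lemma 3 and Proposition 2 of [6] do not extend to general mechanisms, or even to all linear-Gaussian ones.

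The results are asymptotic. We report no experiments, and the effect may appear only at very large sample sizes when the correlation is weak or $\kappa$ is close to two. The cross-validated score and widths estimated from data [15] are not covered.

## APPENDIX

Throughout, $C$ denotes constants that do not depend on $n$. The norm $\|\cdot\|$ is that of $L^2$, and $|\cdot|$ is Euclidean.

### A1: PROOF OF LEMMA 1

The proof applies to both parent kernels. The columns of $\tilde K_X$ are $H(\mathbf k_l-\bar{\mathbf k})$, where $\mathbf k_l$ are the columns of $K_X$. Since

$$\frac1n\sum_lQ_W(\mathbf k_l-\bar{\mathbf k})=\frac1{2n^2}\sum_{l,l'}Q_W(\mathbf k_l-\mathbf k_{l'}),$$

we have

$$-\tfrac2nS(X,W;t)=\operatorname{Av}Q_W(\psi)+\log|I+\tilde K_W/t|+n\log(2\pi t).\tag{2}$$

**The determinant.** By eigenvalue interlacing, removing the centering changes the log-determinant by at most $\log(1+n/t)$. Let $\varphi_i$ be the RKHS feature of $w_i$, and set $\hat A=I+t^{-1}\sum_i\varphi_i\otimes\varphi_i$ and $A=\mathbb E\hat A$. Concavity of $\log\det$ gives

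$$-\operatorname{tr}\hat A^{-1}(A-I)\le\log|I+K_W/t|-\gamma_W(n/t)\le\operatorname{tr}A^{-1}(\hat A-I).$$

The trace on the right has mean $N_W(n/t)$. The trace on the left has mean $n\mathbb E\sigma$, where $\sigma=t^{-1}\langle\varphi_{n+1},\hat A^{-1}\varphi_{n+1}\rangle\le1/t$ for a fresh observation. By Jensen's inequality,

$$\mathbb E\operatorname{tr}K_W(K_W+tI)^{-1}\le N_W(n/t).\tag{3}$$

For the enlarged sample, the last diagonal entry of $K_W(K_W+tI)^{-1}$ is $\sigma/(1+\sigma)$. Exchangeability therefore gives $n\mathbb E\sigma\le(1+1/t)N_W((n+1)/t)$.

Multiplying $n$ by a constant changes $N_W$ by a bounded factor. It changes $\gamma_W$ by $O(N_W)$, because $u\gamma_W'(u)=N_W(u)$. By monotonicity in $t$, we obtain uniformly

$$\log|I+\tilde K_W/t|=\gamma_W(n)+O_P(N_W(n)+\log n).\tag{4}$$

**The quadratic term.** Write $\psi=m+\varepsilon$, $R_t=H(\tilde K_W+tI)^{-1}H$, and $P_t=I-tR_t\succeq0$. Then

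$$Q_W(\psi)=Q_W(m)+t^{-1}|\varepsilon|^2+2m^{\mathrm T}R_t\varepsilon-t^{-1}\varepsilon^{\mathrm T}P_t\varepsilon .$$

Condition on all $w_i$ and on $x_l,x_{l'}$. The entries of $\varepsilon$ are bounded, and all but two are independent and centered. Hence $\mathbb E(v^{\mathrm T}\varepsilon)^2\le C|v|^2$ for fixed $v$.

We have $\partial_tR_t=-R_t^2$ and $|R_tm|^2+|R_t^2m|^2\le Cm^{\mathrm T}R_{t_0}m$. Integrating the derivative in $t$ gives

$$\mathbb E\sup_t(m^{\mathrm T}R_t\varepsilon)^2\le C\,m^{\mathrm T}R_{t_0}m$$

conditionally. Cauchy–Schwarz over the pairs then bounds the averaged cross term by $O_P(1)\sqrt{B_W(t_0)}$. Also $B_W(t_0)\le(t_1/t_0)B_W(t)$.

Next, $P_t\preceq P_{t_0}$, and (3) with interlacing gives $\mathbb E\,\varepsilon^{\mathrm T}P_{t_0}\varepsilon\le C(1+N_W(n))$. Therefore

$$\operatorname{Av}Q_W(\psi)=B_W(t)+t^{-1}\operatorname{Av}|\varepsilon|^2+O_P(1)\big[1+N_W(n)+\sqrt{B_W(t)}\big].\tag{5}$$

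Under conditional independence, $m$ and $\varepsilon$ are the same for $Z$ and $ZY$. Equations (2), (4), and (5) prove (a).

For (c), insert into (1) the minimizer $g$ of $n\|m-g\|^2+\|g\|_{\mathcal H_W}^2$. The minimum equals $\sum_j\langle m,e_j\rangle^2/(\lambda_j+1/n)$. The observations $l,l'$ contribute at most $C(1+\|g\|_{\mathcal H_W}^2)$, and the others are independent of $(m,g)$.

For (b), dominated convergence shows that $\gamma_W(n)$, $N_W(n)$, and the bound in (c) are $o(n)$. The bounded V-statistic $n^{-1}\operatorname{Av}|\varepsilon|^2$ converges to

$$\mathbb E\operatorname{Var}(\psi_{X',X''}(X)\mid W,X',X'').$$

This limit cannot increase when $Y$ is added. Suppose it is unchanged, and let $\mu=P_{X|Z,Y}-P_{X|Z}$. Almost surely, the continuous function $x\mapsto\int k_X(x,\cdot)\,d\mu$ is then constant on the support of $P_X$. Since $\mu$ has mass zero, $\iint k_X\,d\mu\,d\mu=0$, and so $\mu=0$. Under conditional dependence the limit therefore decreases strictly, which proves (b). □

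### A2: PROOF OF LEMMA 2

Rotate so that $\Sigma$ is diagonal. By Mehler's formula [9, §4.3.1], the eigenvalues are $\lambda_j=\det(I-r)\,r^j$ for multi-indices $j$, and

$$G_\zeta(w):=\sum_j\frac{e_j(w)\zeta^j}{\sqrt{j!}}=(\det c)^{1/4}\exp\big\{-w^{\mathrm T}(c+I)^{-1}w+\zeta^{\mathrm T}(c\Sigma^{-1})^{1/2}w-\tfrac12\zeta^{\mathrm T}\zeta\big\}.\tag{6}$$

With $\nu=1+\frac12b^{\mathrm T}(c-I)b$, a Gaussian integral gives

$$\mathbb E[\phi_\xi G_\zeta]=\det(I-r^2)^{1/4}\nu^{-1/2}\exp\Big\{\tfrac12\zeta^{\mathrm T}r\zeta-\frac{(\xi-b^{\mathrm T}(cr)^{1/2}\zeta)^2}{2\nu}\Big\}.$$

The monomials $\zeta^j/\sqrt{j!}$ are orthonormal under the standard complex Gaussian measure [2]. The required inner product is therefore $\det(I-r)^{\theta-1}$ times the inner product of two such functions under that measure, after substituting $\zeta\mapsto r^{(\theta-1)/2}\zeta$.

Put $q=(cr^\theta)^{1/2}b$ and $M=r^\theta-qq^{\mathrm T}/\nu$. The exponent becomes $\frac12\zeta^{\mathrm T}M\zeta+\xi q^{\mathrm T}\zeta/\nu-\xi^2/(2\nu)$. When $I\pm M\succ0$, integrating over the real and imaginary parts of $\zeta$ gives, apart from the constant prefactors,

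$$\det(I-M^2)^{-1/2}\exp\Big\{\frac{(\xi+\bar\xi')^2}{4\nu^2}q^{\mathrm T}(I-M)^{-1}q-\frac{(\xi-\bar\xi')^2}{4\nu^2}q^{\mathrm T}(I+M)^{-1}q-\frac{\xi^2+\bar\xi'^2}{2\nu}\Big\}.$$

Now $U_\theta=\nu+q^{\mathrm T}(I-r^\theta)^{-1}q$ and $V_\theta=\nu-q^{\mathrm T}(I+r^\theta)^{-1}q$. Thus $I-M\succ0$ always, and $I+M\succ0$ exactly when $V_\theta>0$. The rank-one update formulas give

$$\det(I-M^2)=\det(I-r^{2\theta})\frac{U_\theta V_\theta}{\nu^2},$$

$$q^{\mathrm T}(I-M)^{-1}q=\frac{\nu(U_\theta-\nu)}{U_\theta},\qquad q^{\mathrm T}(I+M)^{-1}q=\frac{\nu(\nu-V_\theta)}{V_\theta}.$$

Substitution proves the lemma. □

Counting the eigenvalues also gives, for $\dim W=p$,

$$N_W(n)\asymp(\log n)^p,\qquad\gamma_W(n)\asymp(\log n)^{p+1}.\tag{7}$$

### A3: PROOF OF LEMMA 3

**(a)** Consider $L^-_\theta(v)$ for complex scalar $v$, using the principal power $r^\theta$. The change $c\mapsto-c$ sends $r$ to $1/r$ and leaves $L_\theta^-$ unchanged. Off the interval $[-1/4,0]$ we have $r\notin(-\infty,0]$, so $|\arg r^\theta|<\theta\pi$. Hence $L_\theta^-$ is bounded and holomorphic off this interval, and it tends to $\theta$ at infinity.

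On the upper side of $(-1/4,0)$ we may take $c\in(0,1)$, and then $r^\theta=|r|^\theta e^{i\pi\theta}$. There

$$\operatorname{Im}L^-_\theta=-\frac{2c\operatorname{Im}r^\theta}{|1+r^\theta|^2}<0 .$$

Cauchy's formula gives

$$L_\theta^-(v)=\theta+\int_0^{1/4}\frac{\mu_\theta(u)}{v+u}\,du,\qquad\mu_\theta>0.\tag{8}$$

By block inversion, with $b$ padded by a zero in the first term,

$$b^{\mathrm T}(\Sigma_{ZY}+uI)^{-1}b-b^{\mathrm T}(\Sigma_Z+uI)^{-1}b$$

equals $[b^{\mathrm T}(\Sigma_Z+uI)^{-1}\operatorname{Cov}(Z,Y)]^2$ divided by a positive Schur complement. The bracket is rational in $u$ and asymptotic to $\operatorname{Cov}(b^{\mathrm T}Z,Y)/u$, so it has finitely many zeros. Integrating against $\mu_\theta$ proves (a).

**(b)** Let $c$ be that of $Z$, and take $b=\sqrt{2/(c+1)}$ and $\ell=2c/(c-1)$. By (6),

$$G_\zeta=c^{1/4}e^{(\ell-1)\zeta^2/2}\phi_{\sqrt\ell\,\zeta}.$$

Since $b^2<2$, we have $V_{1/2}>0$ for both $W=Z$ and $W=ZY$. Lemma 2 gives

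$$\|G_\zeta\|^2_{W,1/2}=C_W\exp\Big\{\Big(\ell-1-\frac{\ell}{U^W_{1/2}}\Big)(\operatorname{Re}\zeta)^2+\Big(1-\ell+\frac{\ell}{V^W_{1/2}}\Big)(\operatorname{Im}\zeta)^2\Big\}.$$

For $W=Z$, the series in (6) shows that both coefficients equal $r^{-1/2}$. At $\theta=1/2$ the definitions reduce to

$$U_{1/2}=1+b^{\mathrm T}[2\Sigma+(\Sigma+4\Sigma^2)^{1/2}]b,\qquad V_{1/2}=1+b^{\mathrm T}[2\Sigma-(\Sigma+4\Sigma^2)^{1/2}]b .$$

The function $\sqrt{v+4v^2}$ is strictly concave, and $(1,0)^{\mathrm T}$ is not an eigenvector of $\Sigma_{ZY}$. Jensen's inequality over the spectrum of $\Sigma_{ZY}$ gives $U_{1/2}^{ZY}<U^Z_{1/2}$ and $V^{ZY}_{1/2}>V^Z_{1/2}$.

Both coefficients therefore decrease, so $\|G_\zeta\|_{ZY,1/2}^2\le Ce^{A|\zeta|^2}$ for some $1<A<r^{-1/2}$. Cauchy's estimate on the circle $|\zeta|^2=j/A$ yields, for $j\ge1$,

$$\|e_j\|^2_{ZY,1/2}\le C\,j!\,(eA/j)^j\le C\sqrt j\,A^j .$$

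This proves (b). □

### A4: PROOF OF THEOREM 1

Center $X$ and let $\tau^2=h_X^2+s^2$. Then $\mathbb E[k_X(x,X)\mid Z]=(h_X/\tau)\phi_{x/\tau}(Z)$. We have $\lambda+1/n\ge\lambda^{1-\theta}n^{-\theta}$ and $U_\theta\ge1$. So Lemmas 1(c) and 2 give, for $W=Z$ or $ZY$,

$$\mathbb EB_W(t_0)\le C+Cn^\theta C_\theta\,(V^W_\theta)^{-1/2}\qquad\text{whenever }V_\theta^W>0.\tag{9}$$

**The case $\kappa\le2$.** By (8), $V_\theta\ge1-\kappa/2+\kappa\theta/2\ge\theta$. For $W=Z$ we also have $C_\theta=O(\theta^{-d/2})$. Taking $\theta=1/\log n$ gives $B_Z=O_P((\log n)^{(d+1)/2})$.

In Lemma 1(a), the terms $-B_{ZY}+O_P(1)\sqrt{B_{ZY}}$ are bounded above by $O_P(1)$. By (7), the extra penalty has order $(\log n)^{d+2}$ and dominates everything else. This proves part 1.

**The case $\kappa>2$.** As $\theta$ runs from $0$ to $1$, $V^Z_\theta$ increases from $1-\kappa/2$ to $1$ with positive derivative. It thus has a simple root $\theta^*$. By (9), $B_Z=O_P(n^{\theta^*+\epsilon})$ for every $\epsilon>0$. By Lemma 3(a) and continuity, $V^{ZY}_{\theta'}>0$ for some $\theta'<\theta^*$, so $B_{ZY}=O_P(n^{\theta'})$. In view of Lemma 1(a) and (7), it remains to prove

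$$P\big(B_Z(t_1)\ge n^{\theta^*-\epsilon}\big)\to1\qquad\text{for every }\epsilon>0.\tag{10}$$

Fix real $\xi\ne\xi'$, and let $m=\phi_\xi-\phi_{\xi'}$ and $m_j=\langle m,e_j\rangle$. As $\theta\downarrow\theta^*$, the cross term in Lemma 2 vanishes, and

$$\|m\|^2_{Z,\theta}\sim C(\theta-\theta^*)^{-1/2},\qquad C>0.$$

The left side is the Laplace transform, at $\theta-\theta^*$, of the measure $\mu=\sum_j\lambda_j^{\theta^*-1}m_j^2\,\delta_{\log(1/\lambda_j)}$. Karamata's Tauberian theorem [5, XIII.5] states that such an asymptotic implies $\mu[0,y]\sim Cy^{1/2}/\Gamma(3/2)$. Hence $\mu((1-\epsilon)y,y]\to\infty$ for each $\epsilon\in(0,1)$, and

$$\Lambda:=\sum_{\lambda_j\ge1/n}\frac{m_j^2}{\lambda_j}=\int_{[0,\log n]}e^{\theta^*y}\,d\mu(y)\ge n^{\theta^*-o(1)} .$$

To transfer this to the sample, define $\alpha_i=n^{-1}\sum_{\lambda_j\ge1/n}m_je_j(z_i)/\lambda_j$. Then $\mathbb E|\alpha|^2\le\Lambda$, and

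$$\mathbb E\,\alpha^{\mathrm T}m=\Lambda,\qquad\operatorname{Var}(\alpha^{\mathrm T}m)\le\Lambda,\qquad\mathbb E\,\alpha^{\mathrm T}(K_Z+t_1I)\alpha\le(2+t_1)\Lambda .$$

Let $Q^0(v)=v^{\mathrm T}(K_Z+t_1I)^{-1}v$, which is (1) without the intercept. Cauchy–Schwarz gives $\Lambda\le O_P(1)\,Q^0(m)$.

The optimal intercept in (1) is the sample mean of $m-g$, so its size is at most $1+\sqrt{Q_Z(m)}$. Thus, at $t=t_1$,

$$\sqrt{Q^0(m)}\le\sqrt{Q_Z(m)}+\big(1+\sqrt{Q_Z(m)}\big)\sqrt{Q^0(\mathbf 1)}.$$

As in Lemma 1(c), $\mathbb EQ^0(\mathbf 1)\le Cn^\theta C_\theta$ for every $\theta\in(0,1]$. Therefore $P(Q_Z(m)\ge n^{\theta^*-\epsilon})\to1$ for every $\epsilon>0$.

For a random pair $(x_l,x_{l'})$ with $l\ne l'$, discard observations $l$ and $l'$. This can only decrease (1), and it makes the remaining sample independent of the pair. By dominated convergence and Markov's inequality, the bound holds for a fraction $1-o_P(1)$ of the pairs. This proves (10). □

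### A5: PROOF OF THEOREM 2

Here $r$, $c$, and $e_j$ refer to $Z$, whose rescaled variance is $v$. Let $F_j=\mathbb E\langle m_{X',X''},e_j\rangle^2$. Superscripts such as $m^{\le J}$ denote projections on the indicated eigenfunctions.

**Step 1: a moment bound.** For $0<\rho<1$ and $u=\sqrt{c/v}\,z$, Mehler's formula reads

$$\sum_j\rho^je_j(z)^2=\sqrt{\frac c{1-\rho^2}}\exp\Big\{\Big(\frac\rho{1+\rho}-\frac{c-1}{2c}\Big)u^2\Big\}.$$

Since $u\sim\mathcal N(0,c)$, the right side is square integrable for $\rho<(2c-1)/(2c+1)$. For such $\rho$ we get $\mathbb Ee_j^4\le C\rho^{-2j}$. Moreover

$$(2c-1)^2(c+1)-(2c+1)^2(c-1)=2>0,$$

so we may choose $\rho^2>r$. After decreasing the $\eta$ of Lemma 3(b), we have $\mathbb Ee_j^4\le Cr^{-(1-\eta)j}$.

Put $\delta=\eta/6$, and consider $n,J\to\infty$ with

$$n^{1+\delta}\le r^{-J}\le n^{1+2\delta}.\tag{11}$$

Then $J\asymp\log n$ and $r^{-(1-\eta)J}\le n^{1-4\delta}$. We show that the model with $Y$ can fit the $J$th coefficient and the model without $Y$ cannot.

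**Step 2: an upper bound with $Y$.** Fix a pair and write $m=m_{x_l,x_{l'}}$. By Lemma 3(b), $\|m^{\le J}\|^2_{ZY,1/2}\le Cn^{1/2-2\delta}$. Let $g$ be the projection of $m^{\le J}$ on the eigenfunctions of $(Z,Y)$ with eigenvalue at least $n^{\delta-1}$. Then

$$\|g\|\le1,\qquad\|g\|_\infty^2\le\|g\|^2_{\mathcal H_{ZY}}\le n^{1-\delta},\qquad\|m^{\le J}-g\|^2\le Cn^{(\delta-1)/2}n^{1/2-2\delta}\le Cn^{-\delta}.$$

Hence $\|m-g\|^2\le\|m^{>J}\|^2+Cn^{-\delta/2}$ and $\mathbb E(m-g)^4\le Cn^{1-\delta}$.

Given the pair, the sum of $(m-g)^2$ over observations other than $l,l'$ therefore has standard deviation $O(n^{1-\delta/2})$. Those two observations and the RKHS penalty contribute $O(n^{1-\delta})$. Finally, $\operatorname{Av}\|m^{>J}\|^2$ is a bounded V-statistic, so it equals $\sum_{j>J}F_j+O_P(n^{-1/2})$. Using $g$ in (1) gives, uniformly in $t$,

$$tB_{ZY}(t)\le n\sum_{j>J}F_j+O_P(n^{1-\delta/2}).\tag{12}$$

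**Step 3: a lower bound without $Y$.** Let $a+g$ be the optimal fit to $m$ in (1) for $W=Z$. Then $\|g\|^2_{\mathcal H_Z}\le n/t_0$ and $|a|\le1+\|g\|_{\mathcal H_Z}$. We have

$$g^{\ge J}(z)^2\le\|g\|_{\mathcal H_Z}^2\sum_{j\ge J}\lambda_je_j(z)^2,$$

and the sum has mean $r^J\le n^{-1-\delta}$. For a small fixed $\theta$, we also have $\|1^{\ge J}\|^2\le C_\theta\lambda_J^{1-\theta}\le Cn^{-1-\delta/2}$.

Let $\mathcal V\subset\mathbb R^n$ be spanned by the sample values of $e_0,\dots,e_{J-1}$. These bounds place the fitted vector within $O_P(n^{1/2-\delta/4})$ of $\mathcal V$, simultaneously for all pairs and all $t$. Since $|m|\le\sqrt n$,

$$tQ_Z(m)\ge\operatorname{dist}(m,\mathcal V)^2-O_P(n^{1-\delta/4}).$$

Let $\hat\Gamma$ be the empirical second-moment matrix of $e_0,\dots,e_{J-1}$, and let $\hat m_j=n^{-1}\sum_im(z_i)e_j(z_i)$. Step 1 gives $\mathbb E\|\hat\Gamma-I\|_F^2\le CJ^2n^{-4\delta}$. With probability tending to one $\hat\Gamma$ is invertible, and

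$$\operatorname{dist}(m,\mathcal V)^2=|m|^2-n\,\hat m^{\mathrm T}\hat\Gamma^{-1}\hat m\ge|m|^2-n\big(1+O_P(n^{-\delta})\big)|\hat m|^2 .$$

Boundedness of $m$ gives $\mathbb E(\hat m_j-\langle m,e_j\rangle)^2\le C/n$, again treating observations $l,l'$ separately. Thus

$$\operatorname{Av}|\hat m|^2=\sum_{j<J}F_j+O_P(\sqrt{J/n}),\qquad n^{-1}\operatorname{Av}|m|^2=\sum_jF_j+O_P(n^{-1/2}).$$

Consequently,

$$tB_Z(t)\ge n\sum_{j\ge J}F_j-O_P(n^{1-\delta/4}).\tag{13}$$

**Step 4: the alternative.** Since $B_W\le n/t_0$, Lemma 1(a) together with (7), (12), and (13) shows that under (11),

$$\Delta_n\ge nF_J/t_1-O_P(n^{1-\delta/4}).$$

If $\limsup_jF_j^{1/j}=1$, choose $J_l\to\infty$ with $F_{J_l}=e^{-o(J_l)}$. The sample sizes satisfying (11) with $J=J_l$ fill an interval $[n_l,n_l^{1+\delta/(1+\delta)}]$. On it $F_{J_l}=n^{-o(1)}$, so the score fails recurrently.

Otherwise $\sum_j\varrho^{-2j}F_j<\infty$ for some $\varrho<1$. For almost every pair, $|\langle m,e_j\rangle|\le C\varrho^j$, with $C$ depending on the pair. Cauchy's estimate for (6) on the circle $|\zeta|=\sqrt j$ gives

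$$|e_j(z)|\le C(j+1)^{1/4}\exp\{|z|^2+C|z|\sqrt j\},\qquad z\in\mathbb C .$$

Hence $\sum_j\langle m,e_j\rangle e_j$ converges locally uniformly to an entire function bounded by $Ce^{C|z|^2}$. This proves part 1.

**Step 5: additive noise.** Suppose the score does not fail recurrently. Rescale $X$ so that $h_X^2+s^2=1$. Then $\mathbb E[k_X(x,X)\mid Z=z]$ is a constant multiple of $\exp\{-(x-f(z))^2/2\}$.

The law $P_X$ is equivalent to Lebesgue measure. By part 1, we can therefore choose $x$ and $a\ne0$ such that the functions

$$u_p(z)=\exp\{-(x+pa-f(z))^2/2\},\qquad p\in\mathbb Z,$$

have differences $d_p=u_p-u_0$ that agree almost everywhere with entire functions of order at most two. With $\omega=e^{-a^2}<1$,

$$u_{p-1}u_{p+1}=\omega u_p^2.\tag{14}$$

The cases $p=0$ and $p=1$ read

$$(1-\omega)u_0^2+(d_{-1}+d_1)u_0+d_{-1}d_1=0,\tag{15}$$

$$(1-\omega)u_0^2+(d_2-2\omega d_1)u_0-\omega d_1^2=0 .$$

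Subtracting gives $Du_0=-d_1(d_{-1}+\omega d_1)$, where

$$D=d_{-1}+(1+2\omega)d_1-d_2=u_{-1}-(1+2\omega)u_0+(1+2\omega)u_1-u_2 .$$

Note that $D/u_{-1}$ is a nonzero cubic polynomial in $e^{af}$.

If $D\equiv0$, then $f$ takes finitely many values almost everywhere. Each $d_p$ then does too, and its continuous version is constant. Since $u_p\to0$ as $p\to\infty$, the functions $u_0$ and $u_1$ are constant. Hence $f$ is constant almost everywhere.

Otherwise $u_0$ agrees almost everywhere with a meromorphic function, which satisfies (15) identically. That equation gives $|u_0|\le C(|d_{-1}|+|d_1|)$. Thus $u_0$, and with it every $u_p$, is entire of order at most two.

By (14), the order of vanishing of $u_p$ at any point of $\mathbb C$ is affine in $p$. It is nonnegative for all $p\in\mathbb Z$, so it is constant. Therefore $u_1/u_0$ is entire and has no zeros. As a quotient of functions of finite order, it has finite order. By Hadamard's factorization theorem it is the exponential of a polynomial.

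On the real line $u_1/u_0$ is almost everywhere a constant multiple of $e^{af}$, so $f$ is almost everywhere a polynomial. Then $u_0=\exp\{-(x-f)^2/2\}$ has order $2\deg f$, which forces $\deg f\le1$. □

### A6: PROOF OF PROPOSITION 1

Let $L=\log n$. We first show that for Gaussian $W$ of dimension $p$,

$$N_W(n)=O(L^{5p/2}),\qquad\gamma_W(n)\asymp L^{1+5p/2}.\tag{16}$$

The integral operator is the average of $e^{i\omega^{\mathrm T}w}\otimes e^{i\omega^{\mathrm T}w}$ over the spectral density. Outside sets of probability $O(1/n)$, we have $|w|\le C\sqrt L$ and $|\omega|\le CL^2$. There the exponential is within $1/n$ of its Taylor polynomial of degree $O(L^{5/2})$. The eigenvalues beyond the first $O(L^{5p/2})$ therefore sum to $O(1/n)$. This proves both upper bounds.

For the lower bound, choose a small $\epsilon$ so that the density $\pi_W$ is at least $n^{-1/4}$ on $[-\epsilon\sqrt L,\epsilon\sqrt L]^p$. Consider the span of the Dirichlet sine functions on this cube with frequencies at most $\epsilon L^2$ in each coordinate, extended by zero. Its dimension has order $L^{5p/2}$.

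Each $\chi$ in the span satisfies $\int|\nabla\chi|^2\le p\epsilon^2L^4\int\chi^2$. So at least three quarters of its Fourier energy lies in $|\omega|\le2\sqrt p\,\epsilon L^2$, where the spectral density is at least $n^{-1/4}$ for small $\epsilon$. The Rayleigh quotient of $\chi/\pi_W$ in $L^2(P_W)$ is thus at least $n^{-1/2}$. The min–max principle completes (16).

It remains to bound $B_Z$. On the strip, $\operatorname{Im}f$ is bounded, so the functions $m_{x,x'}$ are holomorphic and uniformly bounded there. Let $R=C\sqrt L$ with $C$ large. Let $\chi_R$ be the indicator of $[-2R,2R]^d$ convolved with the standard normal density. Then $|\chi_R(z+iy)|\le e^{|y|^2/2}\chi_R(z)$, so $m\chi_R$ has squared integral $O(R^d)$ on each horizontal section of the strip.

By the Paley–Wiener theorem for strips [8], applied in each coordinate, this gives

$$\int|\widehat{m\chi_R}(\omega)|^2e^{\epsilon'|\omega|}\,d\omega=O(R^d)$$

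for some $\epsilon'>0$. Hence $\|m\chi_R\|^2_{\mathcal H_Z}=O(R^d)$, uniformly over pairs.

With probability tending to one, all $z_i$ lie in $[-R,R]^d$, where $|1-\chi_R|\le1/n$. Thus $B_Z=O_P(L^{d/2})$. By (16), the extra penalty has order $L^{1+5(d+1)/2}$ and dominates in Lemma 1(a). □

### A7: PROOF OF PROPOSITION 2

**(a)** The variables $Z_1+Z_2$ and $D=Z_1-Z_2$ are independent, with variances $3.6$ and $0.4$. Given any subset of $\{X,Y\}$,

$$4\operatorname{Cov}(Z_1,Z_2\mid\cdot)=3.6-\operatorname{Var}(D\mid\cdot)>0 .$$

Every other pairwise conditional covariance is a nonzero multiple of $\operatorname{Var}(D\mid\cdot)$, which vanishes only when both $Z_1$ and $Z_2$ are given. The only pairwise conditional independence is therefore $X\perp\!\!\!\perp Y\mid Z_1,Z_2$.

For either direction of that edge, $\kappa=2.88h^2/(h^2+0.424)>2$ and $\operatorname{Cov}(X,Y)\ne0$. By Theorem 1 and Lemma 1(b), with probability tending to one every insertion raises the score and every deletion lowers it. The forward phase reaches the complete graph, and the backward phase leaves it unchanged.

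**(b)** The set $\{Z,Y\}$ beats $\{Z\}$ by Theorem 2. Since $f$ is not almost everywhere constant, $X$ depends on $Z$ both marginally and given $Y$. By Lemma 1(b), $\{Z\}$ beats $\emptyset$ and $\{Z,Y\}$ beats $\{Y\}$. Adding $Y\to X$ to the chain creates no cycle, so it is an improving insertion.

**(c)** All Gaussian regressions are affine, so Proposition 1 and Lemma 1(b) give local consistency. Under the Markov and faithfulness conditions, GES recovers the true equivalence class whenever all its local decisions agree with conditional independence [4, 11]. □

## REFERENCES

[1] B. Aragam. 2024. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228.

[2] V. Bargmann. 1961. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* 14, 187–214.

[3] A. Caponnetto and E. De Vito. 2007. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 331–368.

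[4] D. M. Chickering. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3, 507–554.

[5] W. Feller. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[6] B. Huang, K. Zhang, Y. Lin, B. Schölkopf, and C. Glymour. 2018. Generalized score functions for causal discovery. *KDD*.

[7] S. Jiang and S. T. Tokdar. 2021. Variable selection consistency of Gaussian process regression. *Annals of Statistics* 49(5). arXiv:1912.05738.

[8] R. E. A. C. Paley and N. Wiener. 1934. *Fourier Transforms in the Complex Domain*. American Mathematical Society.

[9] C. E. Rasmussen and C. K. I. Williams. 2006. *Gaussian Processes for Machine Learning*. MIT Press.

[10] M. W. Seeger, S. M. Kakade, and D. P. Foster. 2008. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory* 54(5), 2376–2382.

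[11] X. Shen, S. Zhu, J. Zhang, S. Hu, and Z. Chen. 2022. Reframed GES with a neural conditional dependence measure. *Uncertainty in Artificial Intelligence*. arXiv:2206.08531.

[12] P. Spirtes, C. Glymour, and R. Scheines. 1993. *Causation, Prediction, and Search*. Springer.

[13] D. J. Sutherland. 2026. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

[14] A. van der Vaart and H. van Zanten. 2011. Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research* 12, 2095–2119.

[15] W. Wang, B. Huang, F. Liu, X. You, T. Liu, K. Zhang, and M. Gong. 2024. Optimal kernel choice for score function-based causal discovery. *ICML*. arXiv:2407.10132.
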